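# A Short Fixed Point Analysis of the Constrained Natural Power Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained natural power iteration normalizes a block power step with the upper-triangular part of a Gram matrix. Choi's fixed point theorem states that it yields the leading eigenvectors of a symmetric matrix, up to sign. We give a short proof, based on one matrix identity in which a strictly triangular matrix is seen to be symmetric and therefore zero. The theorem holds with probability one for a random initial matrix, but not for every nonsingular initialization. The same proof identifies the exceptions exactly. An appendix adds a proof of global convergence.

## 1 Introduction

The natural power iteration [2] finds the dominant invariant subspace of a symmetric matrix, but does not single out the eigenvectors within it. Choi [1] inserted an upper-triangularization operator into its normalizer. His Theorem 2 states that the resulting fixed point consists of the leading eigenvectors, up to sign. The proof changes to eigenvector coordinates, compares spectra, and ends with $n$ quadratic equations in $n^2$ unknowns. These equations alone do not give the conclusion (Section 4).

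Related triangular equations arise for Sanger's generalized Hebbian algorithm [4, 5] and for the method of Gao, Li and Lu [6]. The usual treatment is an induction on the columns. In [6, Theorem 3.1], for instance, each column solves an eigenproblem deflated by the earlier ones, and the spectrum of a Jacobian then selects the correct order.

In this paper we treat all columns at once. The proof of the fixed point theorem uses no induction on columns, deflation or stability analysis, and it quotes no convergence theorem.

## 2 Natural Power Iteration

As in [1], let $C\in\mathbb R^{m\times m}$ be symmetric, with orthonormal eigenvectors $u_1,\dots,u_m$ and eigenvalues satisfying

$$|\lambda_1|>|\lambda_2|>\cdots>|\lambda_m|. \tag{1}$$

Fix $n<\operatorname{rank}C$ and put $U_1=[u_1\cdots u_n]$. The natural power iteration updates $W(t)\in\mathbb R^{m\times n}$ by

$$W(t+1)=CW(t)\left[W^T(t)C^2W(t)\right]^{-1/2}. \tag{2}$$

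Let $\Delta_k$ denote the $k$th leading principal minor of $U_1^TW(0)$. The following result is background and is not used below.

**Theorem 1 (Hua et al. [2]).** *If $C$ is positive semidefinite and $\Delta_n\ne0$, the iterates of (2) approach the set $\{U_1Q: Q^TQ=I\}$ exponentially fast.*

In [1], the initial matrix is described as randomly chosen, and the proof assumes $\Delta_n\neq0$. We cover both forms of the hypothesis. Each $\Delta_k$ is a nonzero polynomial in the entries of $W(0)$. Hence, if $W(0)$ is drawn from a probability density, all of $\Delta_1,\dots,\Delta_n$ are nonzero with probability one.

## 3 Constrained Natural Power Iteration

Let $\mathcal U_T[\cdot]$ replace the entries below the diagonal by zeros. The constrained natural power iteration is

$$W(t+1)=CW(t)R(t)^{-1},\qquad R(t)^2=\mathcal U_T\left[W^T(t)C^2W(t)\right], \tag{3}$$

where $R(t)$ is an invertible upper-triangular square root. The principal root, which has positive diagonal, is the standard choice, but we allow any. A *fixed point* is thus a matrix $W$ such that

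$$CW=WR,\qquad R^2=T:=\mathcal U_T\left[W^TC^2W\right] \tag{4}$$

for some invertible upper-triangular $R$. We write $\mathring I$ for a diagonal matrix with diagonal entries $\pm1$.

**Theorem 2.**

*(a) The columns of every fixed point of (3) are orthonormal eigenvectors of $C$.*

*(b) Let $W$ be a fixed point reached as the limit of $W(t)$. If $\Delta_n\ne0$, then $W=U_1\mathring I$ up to the order of the columns. Moreover, $W=U_1\mathring I$ if and only if $\Delta_1,\dots,\Delta_n$ are all nonzero, which holds with probability one for a random $W(0)$.*

*Proof.* (a) Write $W^TC^2W=T+N$, with $N$ strictly lower triangular. By (4), $C^2W=WT$. Therefore

$$W^TC^4W=(WT)^TC^2W=T^TT+T^TN. \tag{5}$$

This shows that $T^TN$ is symmetric. It is also strictly lower triangular, so it is zero. Since $T$ is invertible, $N=0$.

Now $T=W^TC^2W=W^TWT$, which gives $W^TW=I$. Then $R=W^TCW$ is both symmetric and triangular, hence diagonal. As $CW=WR$, this proves (a).

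(b) Let $W_k(t)$ be the first $k$ columns of $W(t)$. Every $R(t)$ is upper triangular, so

$$W_k(t)=C^tW_k(0)Z_k(t) \tag{6}$$

for some invertible $Z_k(t)$. Suppose $\Delta_k\neq0$ and $i>k$. Then the row $u_i^TW_k(0)$ is a linear combination $\sum_{l\le k}c_l\,u_l^TW_k(0)$. Multiplying on the right by $\lambda_i^tZ_k(t)$ gives

$$u_i^TW_k(t)=\sum_{l\le k}c_l\left(\frac{\lambda_i}{\lambda_l}\right)^t u_l^TW_k(t)\longrightarrow0. \tag{7}$$

By (a) and (1), the first $k$ columns of $W$ are therefore $\pm u_1,\dots,\pm u_k$ in some order. The case $k=n$ is the first claim. If this holds for every $k\le n$, then $W=U_1\mathring I$.

Conversely, if $\Delta_k=0$, then by (6) the $k$th leading minor of $U_1^TW(t)$ vanishes for all $t$. It vanishes in the limit too, so $W\ne U_1\mathring I$. ■

Part (a) does not use (1), and the case $k=n$ of (7) needs only $|\lambda_n|>|\lambda_{n+1}|$. With this single gap and $\Delta_n\neq0$, the limit is still an orthonormal eigenbasis of the dominant subspace.

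**Negative eigenvalues.** With the principal root, a column belonging to a negative eigenvalue changes sign at each step. This case reduces to the semidefinite one. Write $C=J|C|$, where $|C|=\sum_i|\lambda_i|u_iu_i^T$, and where $Ju_i=-u_i$ if $\lambda_i<0$ and $Ju_i=u_i$ otherwise. Since $J$ is orthogonal and commutes with $C$, the sequence $J^tW(t)$ satisfies (3) for $|C|$, with the same $R(t)$ and the same initial matrix. Theorem 2 applies to that sequence.

**The variation without a square root.** Choi also considers replacing $R(t)^{-1}$ by $R(t)^{-2}$ in (3). Its fixed points satisfy $CW=WT$ with $T$ invertible, and (5) becomes

$$W^TC^3W=T^TT+T^TN.$$

Again $N=0$, so $T=W^TC^2W$ is diagonal and the columns of $W$ are scaled eigenvectors. The scales need not converge along the iteration. For $n=1$, the vector $su_1$ is sent to $(\lambda_1s)^{-1}u_1$ and then back to $su_1$.

## 4 Numerical Examples

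Two exact examples explain the differences from [1].

The first shows that $\Delta_n\ne0$ does not determine the order. Take $C=\operatorname{diag}(3,2,1)$, $n=2$ and $W(0)=[e_2,\ e_1+e_3]$, so that $\Delta_1=0$ and $\Delta_2=-1$. The two columns have disjoint supports at every step. The principal root $R(t)$ is therefore diagonal, and each column follows the ordinary power iteration. The limit is $[e_2,\ e_1]$. Thus the conclusion $W=U_1\mathring I$ is false if it is asserted for every start with $\Delta_n\neq0$, and the condition in Theorem 2(b) is needed.

The second concerns the last step of the proof in [1]. That step infers $\Phi=\mathring I$, for $\Phi=(\varphi_{ij})=U_1^TW$, from the equations $\sum_i\lambda_i^2\varphi_{ij}^2=\lambda_j^2$. For $(\lambda_1,\lambda_2)=(2,1)$, these equations are also satisfied by

$$\Phi=\frac15\begin{bmatrix}3&-2\\8&3\end{bmatrix}.$$

Off-diagonal information is needed, and (5) supplies it. (The publisher lists an erratum for [1], which we have not seen. Our comments refer to the original text.)

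## 5 Discussions

We have derived Choi's theorem from two displayed formulas. Identity (5) removes the rotation ambiguity, and (7) identifies and orders the eigenvectors.

Formula (7) is the classical argument for orthogonal iteration [3]. It appears in [1] for $k=n$, and we apply it to every $k$. The fact that a symmetric triangular matrix is diagonal is familiar from the proof of the spectral theorem by the Schur form. The equation $C^2W=WT$ is the equilibrium equation of Sanger's algorithm for $C^2$, so the conclusion of part (a) is of a known kind [4–6]. Our contribution is the use of (5) in place of the column induction, which we have not seen elsewhere.

Like the analysis in [1], Theorem 2 identifies the fixed point and does not show that the iteration converges. The appendix proves this further fact. The proof of Theorem 2 does not depend on it.

## Appendix: Global Convergence

The argument below proceeds column by column, as do [4, 7] for other iterations.

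**Theorem 3.** *If $\Delta_n\ne0$, then (3) with principal roots is defined for all $t$, and $J^tW(t)$ converges to a fixed point of the iteration for $|C|$. In particular, if all $\Delta_k$ are nonzero, then $J^tW(t)\to U_1\mathring I$.*

*Proof.* We may assume $C=|C|$. An upper-triangular matrix with positive diagonal has a unique square root of the same kind. This root is obtained by solving for one superdiagonal after another, and it depends continuously on the matrix. By (6), $U_1^TW(t)$ remains nonsingular, so no column of $CW(t)$ vanishes. Hence every step is defined.

Let $V(t)$ be the first $k-1$ columns of $W(t)$, and let $w(t)$ be the $k$th. Assume inductively that $V(t)\to V$, where the columns of $V$ are distinct members of $u_1,\dots,u_n$ up to sign. For $k=1$ this is vacuous. Write $CV=VD$ with $D$ diagonal and positive.

*Step 1: $V^Tw(t)\to0$.* The leading $k\times k$ block of $R(t)$ has the form

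$$\begin{bmatrix}S&r\\0&\rho\end{bmatrix},\qquad \rho=\rho(t)=\|Cw(t)\|,\qquad S=S(t)\to D.$$

The $k$th columns of the two equations in (3) give

$$V(t+1)r+\rho\,w(t+1)=Cw(t),\qquad (S+\rho I)r=V^T(t)C^2w(t). \tag{8}$$

In terms of the unit vector $z=Cw(t)/\rho$, it follows that

$$\begin{aligned}w(t+1)&=z-V(t+1)(S+\rho I)^{-1}V^T(t)Cz\\&=z-V(D+\rho I)^{-1}DV^Tz+o(1).\end{aligned}$$

The error is uniform in $\rho>0$, because $\|(D+\rho I)^{-1}\|\le1/\lambda_n$. In particular, $w(t)$ is bounded.

Let $v$ be a column of $V$, with eigenvalue $\mu$, and put $\alpha(t)=|v^Tw(t)|$. Since $\rho\ge\mu\alpha(t)$,

$$\alpha(t+1)=\frac{\mu\,\alpha(t)}{\mu+\rho}+o(1)\le\frac{\alpha(t)}{1+\alpha(t)}+o(1).$$

The finite number $a=\limsup\alpha(t)$ thus satisfies $a\le a/(1+a)$, and so $a=0$.

*Step 2: $w(t)$ converges.* By (6), $V^TV(t)=D^tV^TV(0)Z_{k-1}(t)$. The left side tends to $I$, so $V^TV(0)$ is invertible. We can therefore write

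$$w(0)=\beta(0)x+V(0)c(0),\qquad V^Tx=0,\qquad \beta(0)\neq0.$$

Since $\Delta_n\ne0$, we have $U_1^Tx\neq0$. Let $j\le n$ be the first index with $u_j^Tx\ne0$, and choose $\beta(0)$ so that $u_j^Tx=1$. Then $u_j$ is orthogonal to the columns of $V$. The vectors $x(t)=(C/\lambda_j)^tx$ satisfy $V^Tx(t)=0$ and $x(t)\to u_j$.

From (8) and $CV(t)=V(t+1)S$ we obtain, for suitable vectors $c(t)$,

$$w(t)=\beta(t)x(t)+V(t)c(t),\qquad \beta(t+1)=\frac{\lambda_j\beta(t)}{\rho(t)}.$$

Step 1 gives $V^TV(t)c(t)\to0$, so $c(t)\to0$. Consequently $\rho(t)=|\beta(t)|(\lambda_j+o(1))+o(1)$, and $y(t)=1/|\beta(t)|$ satisfies

$$y(t+1)=1+o(1)+o(1)\,y(t).$$

Eventually $y(t+1)\le2+y(t)/2$. So $y(t)$ is bounded, and therefore tends to $1$. The sign of $\beta(t)$ is constant, whence $w(t)\to\pm u_j$. This completes the induction.

The limit of $W(t)$ has orthonormal eigenvectors with positive eigenvalues as its columns, so it satisfies (4). The last assertion follows from Theorem 2(b). ■
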